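# Graph Topic Modeling without Segmentation: Exact Pooling over Unknown Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph topic models compensate for short documents by assuming that topic weights are constant on unknown connected domains of a document graph. When documents and domains have bounded size, the domains cannot be located, and existing guarantees do not apply. We show that locating them is unnecessary. Suppose that every document has $N$ words and at most $N+1$ neighbors, and that every domain has at least $r$ documents. A local randomized procedure then produces pseudo-documents with signed weights that are, in expectation, exactly documents of length $Nr$. The domains may have any shape, and the topic weights follow no stochastic model. As a result, ignorance of the domains can leave the limiting minimax risk unchanged, including its constant. Under anchor documents, the limiting minimax error of the topics on bounded-degree graphs is of order $(Nr)^{-2}$, and consistent estimation is possible exactly when the number of domains is sublinear. The degree condition for pooling is sharp: on the cubic lattice, five words per document suffice and four do not, however large the domains are.

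## 1 Introduction

A corpus contains $n$ documents written in a vocabulary of $p$ words. Under probabilistic latent semantic indexing (pLSI), document $i$ consists of $N$ independent words with common law

$$M_{i\cdot}=\sum_{k=1}^K W_{ik}A_{k\cdot}. \tag{1}$$

The topics $A_{k\cdot}$ and the weights $W_{i\cdot}$ are unknown probability vectors.

In spatial biology, a document is a small piece of tissue and its words are cells or molecules. Imaging more tissue increases $n$ but not $N$. Without further structure, such a corpus reveals only the first $N$ moments of the distribution of the rows of $M$, and these need not determine the topics.

Jung and Donnat (2024) propose to compensate with a known graph on which $W$ is piecewise constant. We call the connected pieces *domains*. If the domains were known and each had at least $r$ documents, we could merge documents and work with length $Nr$. For bounded $N$ the domains cannot in general be recovered, because moving a document across a boundary changes the law of only $N$ words. A fixed fraction of the edges may cross boundaries, so averaging over neighbors leaves a bias that does not vanish with $n$.

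How much document length does the graph supply in this regime? We prove that it supplies the full length $Nr$, provided that no document has more than $N+1$ neighbors.

The simplest case shows the mechanism. Consider binary words on a path, with one word per document and success probabilities $z_i$. If no domain is a single document, then $(z_0-z_{-1})(z_0-z_1)=0$, that is,

$$z_0^2=z_{-1}z_0+z_0z_1-z_{-1}z_1. \tag{2}$$

Estimating the left side seems to require two words from document $0$. The right side requires one word from each of three documents, and no knowledge of the boundaries. Our main theorem gives such identities for all orders and on general graphs.

**Prior works.** Spatial LDA (Chen et al., 2020) introduces the graph through a prior. Jung and Donnat (2024) add a total-variation penalty to the anchor-document method of Klopp et al. (2021). The bounds in these last two papers need $N$ to grow at least like $\log n$. Ke and Wang (2024) obtain optimal rates for short documents, but rely on anchor words, which we do not assume.

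For fixed length, a mixture of $K$ arbitrary distributions is identified by groups of $2K-1$ observations, and in general by no fewer (Rabani et al., 2014; Vandermeulen and Scott, 2019). Tian et al. (2017) treat general mixing distributions. These results require known groups. Hidden Markov models allow unknown groups, but impose a stochastic model on the labels (Gassiat et al., 2016; Alexandrovich et al., 2016).

The closest result we know is that of Hao et al. (2021), who build on Müller and Stadtmüller (1999). They estimate the noise variance of a change-point sequence without bias and without locating the changes. Their simplest estimator amounts to averaging (2), which is the second-order case of our theorem on a path.

Rewriting polynomials modulo products of edge differences across cuts is an idea from zonotopal algebra (Postnikov and Shapiro, 2004; Holtz and Ron, 2011). Our applications also use the standard tools of Chebyshev polynomials and moment matching (see Wu and Yang, 2019).

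### Contributions

a. We give a local algorithm that pools the words of an unknown domain with no bias and no loss of length (Theorem 1).

b. We deduce that all $Nr$ moments are estimable at the parametric rate (Theorem 2). On graphs that can be tiled by domains of size $r$, every continuous functional of the distribution of the rows of $M$ has the same limiting minimax risk with and without knowledge of the domains (Theorem 3).

c. We determine the limiting minimax rate for $A$ under anchor documents, and the domain size needed for root-$n$ estimation with pure documents (Theorems 4 and 5).

d. We show that pooling can fail at degree $N+2$. At degree $N+4$, even the topics can be impossible to estimate from domains of size proportional to $n$ (Theorem 6).

### Notations

We write $[n]=\{1,\dots,n\}$, $\Delta_p$ for the probability simplex in $\mathbb R^p$, and $\mathbf e_j$ for the standard basis vectors. The document graph is $\mathcal G=([n],\mathcal E)$, with maximum degree $d_{\max}$. For a tensor $T$ of order $L$, let

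$$\|T\|=\max\big\{|\langle T,g_1\otimes\cdots\otimes g_L\rangle| : g_1,\dots,g_L\in[-1,1]^p\big\}.$$

Topic matrices are compared by $\mathcal L(\widehat A,A)=\min_\pi\max_k\|\widehat A_{\pi(k)\cdot}-A_{k\cdot}\|_1\le2$, where $\pi$ ranges over permutations. The Chebyshev polynomial of degree $m$ is $\mathsf C_m$.

## 2 Pooling over Unknown Domains

### 2.1 Assumptions

**Assumption 1 (Domains).** The documents are partitioned into connected subsets of $\mathcal G$, called domains, on each of which $W_{i\cdot}$ is constant. Every domain has at least $r$ documents.

Adjacent domains may have equal weights. To cover partitions with some smaller domains, we let $\beta_r$ be the fraction of documents whose domain has fewer than $r$ documents. Under Assumption 1, $\beta_r=0$.

**Assumption 2 (Degree).** $d_{\max}\le N+1$.

This requires $N\ge1$ on a path, $N\ge3$ on a square grid and $N\ge5$ on a cubic lattice. Pooling uses only Assumptions 1 and 2. The next two are used to recover $A$.

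**Assumption 3 (Anchor documents).** For each $k$, at least $\alpha n$ documents have $W_{i\cdot}=\mathbf e_k$.

**Assumption 4 (Conditioning).** For all $c\in\mathbb R^K$, $\|\sum_k c_kA_{k\cdot}\|_1\ge\kappa\|c\|_1$.

Assumption 4 bounds the $\ell_1$ condition number of Arora et al. (2016).

**Remark 1.** Jung and Donnat (2024) assume that only $s\ll n$ edges join documents with different weights. On a connected graph this leaves at most $s+1$ domains, so $\beta_r\le r(s+1)/n$. We place no restriction on $s$. Two interlocking combs on a grid are admissible, although a fixed fraction of all edges runs between them.

### 2.2 Estimation procedure: known domains

Let $L=Nr$, and define

$$\mu=\frac1n\sum_{i=1}^n\delta_{M_{i\cdot}},\qquad T_L(\mu)=\int x^{\otimes L}\,d\mu(x).$$

With known domains, one can proceed as follows.

**Step 1.** For each document $v$, take $L$ words $\xi_v=(\xi_{v1},\dots,\xi_{vL})$ from distinct positions in its domain. Give them weight $\omega_v=1$.

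**Step 2.** Form

$$\widehat T=\frac1n\sum_{v=1}^n\omega_v\,\mathbf e_{\xi_{v1}}\otimes\cdots\otimes\mathbf e_{\xi_{vL}}. \tag{3}$$

**Step 3.** Given a compact class $\mathcal M$ of probability measures that contains $\mu$, choose $\widehat\mu\in\mathcal M$ minimizing $\|\widehat T-T_L(\widehat\mu)\|$.

Only Step 1 uses the domains.

### 2.3 Estimation procedure: unknown domains

We replace Step 1 by Algorithm 1, which we describe for possibly unequal lengths $N_u$.

A *slot* is a word position in a document. The algorithm maintains a set $B$ of single slots and a set $Y$ of ordered pairs of slots. All these slots are distinct, and $|B|+|Y|=L$ between rounds. The *load* $\ell(u)$ is the number of slots of document $u$ that appear in $B$ or $Y$.

We start by pretending that the root document $v$ has $L$ slots. We then push the excess toward documents with unused words.

> **Algorithm 1: Signed pooling**
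>
> **Input:** graph $\mathcal G$, root $v$, length $L$.
>
> **Output:** weight $\omega$ and pseudo-document $\xi\in[p]^L$.
>
> 1. Let $B$ consist of $L$ slots at $v$. Set $Y=\emptyset$, $\omega=1$ and $H=\mathcal G$.
> 2. While $\ell(v)>N_v$:
>    - (a) Find a shortest path $v=u_0,u_1,\dots,u_k$ in $H$ from $v$ to the set $\{u:\ell(u)<N_u\}$. If there is none, *abort*: return $\omega=0$ and a fixed $\xi$.
>    - (b) For each $j<k$, choose a slot $t_j\in B$ at $u_j$. Choose an unused slot $t_k$ at $u_k$ and add it to $B$.
>    - (c) Draw $J$ uniformly from $\{0,\dots,k\}$ and multiply $\omega$ by $k+1$.
>    - (d) If $J=0$, remove $t_0$ from $B$. Otherwise remove $t_{J-1}$ and $t_J$ from $B$, add the pair $(t_{J-1},t_J)$ to $Y$, and delete the edge $u_{J-1}u_J$ from $H$.
> 3. Identify the slots in use at $v$ with distinct actual word positions of $v$.
> 4. For each $(t,t')\in Y$, toss a fair coin. Either keep $t$ and multiply $\omega$ by $2$, or keep $t'$ and multiply $\omega$ by $-2$.
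> 5. Return $\omega$, together with the words in $B$ and in the kept slots, in uniformly random order.

The algorithm reads no words until its last line. In particular, it never tests whether two documents share a domain.

**Theorem 1 (Exact pooling).** *Let $\mathcal G$ be any graph, and let each document $u$ have $N_u\ge\max\{1,\deg(u)-1\}$ words. Let all words be independent. Suppose that $v$ belongs to a connected set $C$ with $\sum_{u\in C}N_u\ge L$, all of whose words have the same law $Q$. The words outside $C$ may have arbitrary laws. Then Algorithm 1 is well defined, and*

$$\mathbb E\big[\omega\,\mathbf e_{\xi_1}\otimes\cdots\otimes\mathbf e_{\xi_L}\big]=Q^{\otimes L}. \tag{4}$$

*Let $r=\lceil L/\min_uN_u\rceil$. Whether or not such a set $C$ exists, the algorithm stops in fewer than $2L$ rounds, uses only documents within distance $2r$ of $v$, and satisfies $|\omega|\le(18r^2)^L$.*

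The proof is in Section A of the Appendix.

**Remark 2.** By (4), $\omega f(\xi)$ is unbiased for the mean of any statistic $f$ of $L$ independent draws from $Q$. The theorem extends to arbitrary sample spaces, by applying it to their finite partitions. It therefore supplies replicates to any method based on averages over grouped observations.

## 3 Theoretical results

From now on $L=Nr$, and $\widehat T$ is computed from independent runs of Algorithm 1 at all $n$ roots. Proofs are in Sections B to D of the Appendix.

### 3.1 Estimation of the moments

**Theorem 2.** *Under Assumption 2, with $\Lambda=(12r)^{2L}$,*

$$\mathbb E\|\widehat T-T_L(\mu)\|\le\Lambda\left(\sqrt{p/n}+\beta_r\right).$$

When the domains have exactly $r$ documents, these moments are all that an observer who knows the domains can identify in general. This gives an exact comparison.

**Theorem 3.** *Fix $N,r,p$ and a weakly continuous real functional $\tau$ of probability measures on $\Delta_p$. Let $\mathcal G_n$ be graphs that satisfy Assumption 2 and can be partitioned into connected sets of exactly $r$ documents. Consider the minimax risk $\inf_{\widehat\tau}\sup\mathbb E|\widehat\tau-\tau(\mu)|$ over all stochastic matrices $M$ that are constant on the domains of a partition as in Assumption 1.*

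*Whether or not the estimator is given the partition, this risk converges as $n\to\infty$ to*

$$\tfrac12\sup\big\{|\tau(\mu_0)-\tau(\mu_1)| : T_L(\mu_0)=T_L(\mu_1)\big\}.$$

### 3.2 Estimation of $A$

In Step 3, let $\mathcal M$ consist of the measures

$$\alpha\sum_k\delta_{A'_{k\cdot}}+(1-K\alpha)\nu,$$

where $A'$ is a stochastic $K\times p$ matrix and $\nu$ is a probability measure on the convex hull of its rows. Let $\widehat A$ be the matrix $A'$ of a minimizer.

For lower bounds, let $\bar r$ be such that $\mathcal G$ has a partition into connected sets with sizes in $[r,\bar r]$. For $n\ge r$, we may take $\bar r=2r$ on paths and grids, and $\bar r=d_{\max}r$ on any connected graph (Lemma 4).

**Theorem 4.**

*(a) Under Assumptions 2 to 4,*

$$\mathbb E\,\mathcal L(\widehat A,A)\le\frac{18}{\kappa}\left(\frac{\log(8/\alpha)}{Nr}\right)^2+2\cdot7^L\Lambda\left(\sqrt{p/n}+\beta_r\right).$$

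*(b) Let $2\le K\le p$, $\kappa\le1/2$, $\alpha\le1/(4K)$ and $n\ge8K\bar r/\alpha$. Over the parameters satisfying Assumptions 1, 3 and 4, every estimator has maximal risk at least*

$$\frac1{20}\min\left\{1,\left(\frac{\log(1/(4\alpha))}{N\bar r}\right)^2\right\},$$

*even if it is given the domains.*

Under Assumption 1, the second term in (a) is at most $2/L^2$ once $n\ge p(64r)^{4Nr}$. For such $n$, under the conditions of (b), with fixed $\kappa$ and $\bar r\asymp r$, the minimax risk is therefore of order

$$\min\left\{1,\ \frac{\log^2(1/\alpha)}{(Nr)^2}\right\}.$$

The case $r=1$ is pLSI without a graph. For fixed $\alpha$, unknown domains of size $r$ thus reduce the error by a factor of order $r^2$, as known domains would.

**Corollary 1.** *Fix $N$, $K\ge2$, $\alpha\le1/(4K)$ and $\kappa\le1/2$, and let $K\le p=o(n)$. Let $\mathcal G_n$ be connected, and let Assumptions 2 to 4 hold. Suppose that there are at most $D_n$ domains, of arbitrary sizes. Then $A$ can be estimated with uniformly vanishing risk if and only if $D_n=o(n)$.*

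Consistency thus depends on the number of domains, whatever the length of their boundaries.

When each document has a single topic, domains of bounded size already give the parametric rate. The next result needs no rank condition, so $K$ may exceed $p$.

**Theorem 5.** *Let Assumptions 1 to 3 hold, with $K,p\ge2$. Suppose that every row of $W$ is a basis vector, and that $\|A_{k\cdot}-A_{l\cdot}\|_1\ge\eta$ for $k\ne l$.*

*(a) If $Nr\ge2K-1$, then Step 3, applied to the $K$-atomic measures with masses at least $\alpha$ and separation at least $\eta$, gives*

$$\mathbb E\,\mathcal L(\widehat A,A)\le\frac{2^{3K+1}\Lambda}{\alpha\,\eta^{2K-1}}\sqrt{\frac pn}.$$

*(b) If $N\bar r\le2K-2$, and $\alpha,\eta$ are small enough in terms of $K$, then the minimax risk stays bounded away from zero as $n\to\infty$, even with known domains.*

The threshold $2K-1$ for known groups therefore survives unchanged when the group boundaries are erased.

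### 3.3 Sharpness of the degree condition

**Theorem 6.** *Let $K=p=2$. For each $N\ge1$ there is $c_N>0$ such that each of the following holds for arbitrarily large $n$.*

*(a) On some graph with $d_{\max}=N+2$, every estimator of $\frac1n\sum_iM_{i1}^{N+1}$ has maximal risk at least $c_N$ under Assumption 1 with $r=n/(N+3)$. For $N=4$, the same holds on boxes of $\mathbb Z^3$ with $r=n^{1/3}$.*

*(b) On some graph with $d_{\max}=N+4$, every estimator of $A$ has maximal risk at least $c_N$ under Assumptions 1, 3 and 4, with $r=\alpha n$, $\alpha=1/(2N+4)$ and $\kappa=1/2$.*

With known domains, both problems can be solved consistently by averaging within domains. With unknown domains, one extra neighbor can reduce the number of estimable moments from $Nr$ to $N$.

### 3.4 Refinements for special graph structures

Theorems 2, 4(a) and 5(a) use only identity (4), a bound on the weights, and locality. On some graphs these ingredients can be improved.

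**Paths.** Concatenate the documents into one sequence of words, and index it so that a word of $v$ is at position $0$. For $g\in\mathbb R^p$, let $z_i$ be the mean of $g$ at the word in position $i$, with $z_i=0$ beyond the ends. Put $P_a=z_{-1}\cdots z_{-a}$ and $R_b=z_1\cdots z_b$, with $P_0=R_0=1$. Under Assumption 1,

$$z_0^L=z_0\sum_{a+b=L-1}P_aR_b-\sum_{\substack{a+b=L\\a,b\ge1}}P_aR_b. \tag{5}$$

To see this, let $P(t),R(t)$ be the generating series of $(P_a),(R_b)$, and let $G(t)=(1-z_0t)^{-1}$. Position $0$ lies in a constant run of length at least $L$, so $(P-G)(R-G)=O(t^{L+1})$. Multiplying by $1-z_0t$ and extracting the coefficient of $t^L$ gives (5).

Sampling one of the $2L-1$ terms of (5), and shuffling its words, gives (4) with $|\omega|\le2L-1$. The proof of Theorem 2 then gives $\Lambda=O(L^2)$. The rate in Theorem 4 therefore holds on paths up to $Nr\le c\log(n/p)$.

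**Square grids with one word per document.** Here Assumption 2 fails, but thick domains can still be pooled. Suppose that every document lies in some $w\times w$ square on which $W$ is constant, where $w\ge3$. Let $a=\lfloor w/2\rfloor$.

First run Algorithm 1 on the row through $v$, with length $3$, to obtain $(\omega',\xi')$. Next form a star whose center has the three words $\xi'$. Its leaves are those of the four $a\times a$ blocks diagonally adjacent to $v$ that fit in the grid, each treated as one document. At least one block lies in the constant square. Run Algorithm 1 on the star with $L=a^2+3$, and multiply the two weights.

The blocks are disjoint from the row. Conditionally on their words and on the second randomization, (4) lets us replace $(\omega',\xi')$ by three fresh words from $M_{v\cdot}$. Theorem 1 on the star then gives (4) for the combined procedure.

The paths used in the star have length one, so the weights are $O(8^L)$. Theorem 4(a) thus holds with $L\asymp w^2$ in place of $Nr$. If $w$ divides the side of the grid, the proof of Theorem 4(b) applies to the tiling by $w\times w$ squares. For fixed $\alpha$ and $\kappa$, the limiting minimax error is then of order $w^{-4}$.

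## 4 Conclusion

A connected domain can be used as one long document without being found, as long as no document has more than $N+1$ neighbors. In the worst case, the graph then supplies as many identifiable moments as the true segmentation would. At degree $N+2$ it may supply none beyond the first $N$.

Our results concern the topics and the distribution of the documents. Individual rows of $W$ cannot be estimated consistently when $Nr$ is bounded. The constant $\Lambda$ grows quickly with $Nr$, and we do not claim that it is optimal. Algorithm 1 is fast, but we have not addressed the complexity of Step 3. Finally, the degree threshold is exact for moments, while degrees $N+2$ and $N+3$ remain open for the topics.

# Appendix

## A Analysis of the pooling algorithm

### Proof of Theorem 1

**The algorithm is well defined.** A round raises $\ell(u_k)$ by one, lowers $\ell(v)$ by one if $J=0$, and changes no other load. Hence $\ell(u)\le N_u$ for all $u\ne v$ throughout. Each pair in $Y$ corresponds to its own deleted edge and has one slot at each end of that edge.

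We check that the slots in line 2(b) exist. An interior vertex $u_j$ of the shortest path has $\ell(u_j)=N_{u_j}$. It has two undeleted edges, so at most $\deg(u_j)-2\le N_{u_j}-1$ of its slots belong to pairs. It therefore has a slot in $B$.

The root has an undeleted edge, so at most $\deg(v)-1\le N_v<\ell(v)$ of its slots belong to pairs. It too has a slot in $B$.

**Size bounds.** A round with $J=0$ lowers $\ell(v)$, which can happen at most $L-1$ times. Any other round increases $|Y|$, which can happen at most $L$ times. So there are fewer than $2L$ rounds, and the total load away from $v$ is always less than $2L$.

The $k-1$ interior vertices of a path are fully loaded. Thus $(k-1)\min_uN_u<2L$, which gives $k\le2r$. This proves the distance bound, and also

$$|\omega|\le(2r+1)^{2L}2^L\le(18r^2)^L.$$

**An invariant.** Fix $g\in\mathbb R^p$. For a slot $t$, let $z_t$ be the mean of $g$ at the word in $t$. Every slot of the root, actual or not, is given the value $z=\langle g,Q\rangle$. Define

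$$\Phi(B,Y)=\prod_{t\in B}z_t\prod_{(t,t')\in Y}(z_t-z_{t'}).$$

Initially $\omega\Phi=z^L$.

In a given round, let $\Pi_j=\prod_{i\in\{0,\dots,k\}\setminus\{j\}}z_{t_i}$. Before the round, $\Phi$ contains the factor $\Pi_k$. Telescoping gives

$$\Pi_k=\Pi_0+\sum_{j=1}^k(\Pi_j-\Pi_{j-1})=\Pi_0+\sum_{j=1}^k(z_{t_{j-1}}-z_{t_j})\prod_{i\notin\{j-1,j\}}z_{t_i}.$$

The update with $J=0$ replaces $\Pi_k$ by $\Pi_0$. The update with $J=j\ge1$ replaces it by the $j$th summand. Each update has probability $1/(k+1)$ and multiplies $\omega$ by $k+1$. Hence each round preserves the expectation of $\omega\Phi$.

**Aborted runs have $\Phi=0$.** Suppose that the algorithm aborts in a state with $\Phi\ne0$. A pair with both slots in $C$ would contribute a zero factor, so there is no such pair.

It follows that no edge inside $C$ has been deleted, and all of $C$ is reachable from $v$ in $H$. Since the algorithm aborts, $\ell(u)\ge N_u$ on $C$, with strict inequality at $v$. Therefore

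$$\sum_{u\in C}\ell(u)>\sum_{u\in C}N_u\ge L.$$

However, each of the $L$ elements of $B\cup Y$ has at most one slot in $C$, so $\sum_{u\in C}\ell(u)\le L$. This is a contradiction. Setting $\omega=0$ on aborting thus leaves $\omega\Phi$ unchanged, and $\mathbb E[\omega\Phi]=z^L$ at the end of line 2.

**Reading the words.** The final state is independent of the words. The selected slots are distinct word positions, so their words are independent. Averaging over the coin for a pair $(t,t')$ produces the factor $z_t-z_{t'}$. Hence

$$\mathbb E\Big[\omega\prod_{l=1}^Lg_{\xi_l}\Big]=\langle g,Q\rangle^L\qquad\text{for all }g\in\mathbb R^p.$$

Both sides of (4) are symmetric tensors, the left side because of the random ordering. They define the same homogeneous polynomial, so they are equal. ∎

## B Analysis of the moment estimator

### Proof of Theorem 2

Let $\Omega=(18r^2)^L$. By Theorem 1, the $v$th summand of (3) has mean $M_{v\cdot}^{\otimes L}$ whenever the domain of $v$ has at least $r$ documents. Every summand has norm at most $\Omega$. Thus

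$$\|\mathbb E\widehat T-T_L(\mu)\|\le(\Omega+1)\beta_r\le\Lambda\beta_r.$$

For the fluctuations we use a coloring argument, as in Janson (2004). A ball of radius $4r$ contains at most $2(N+1)^{4r}\le\chi:=2\cdot16^L$ documents. Greedy coloring therefore gives $\chi$ classes within which all distances exceed $4r$. The summands in one class depend on disjoint sets of words, so they are independent.

The norm $\|\cdot\|$ is a maximum of at most $2^{pL}$ linear forms, indexed by sign vectors $g_1,\dots,g_L$. Each form maps a summand into $[-\Omega,\Omega]$. By Hoeffding's maximal inequality, the centered sum over a class of size $n_c$ has expected norm at most $\Omega\sqrt{2n_cpL\log2}$.

Since $\sum_c\sqrt{n_c}\le\sqrt{\chi n}$ and $2\sqrt L\le2^L$,

$$\mathbb E\|\widehat T-\mathbb E\widehat T\|\le\Omega\cdot4^L\cdot2\sqrt L\sqrt{p/n}\le(144r^2)^L\sqrt{p/n}.\qquad∎$$

### Proof of Theorem 3

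Define

$$\psi(\delta)=\sup\{|\tau(\mu_0)-\tau(\mu_1)|:\|T_L(\mu_0)-T_L(\mu_1)\|\le\delta\}.$$

The probability measures on $\Delta_p$ form a weakly compact set. So $\tau$ is bounded, and $\psi(\delta)\to\psi(0)$ as $\delta\to0$.

**Upper bound without the domains.** Consider the set $\{\tau(\mu'):\|\widehat T-T_L(\mu')\|\le n^{-1/4}\}$. Report the midpoint of its infimum and supremum, or $0$ if it is empty. By Theorem 2, $\|\widehat T-T_L(\mu)\|\le n^{-1/4}$ with probability tending to one uniformly. On that event the error is at most $\psi(2n^{-1/4})/2$.

**Lower bound with the domains.** Fix a partition into connected sets of size $r$, and measures $\mu_0,\mu_1$ with $T_L(\mu_0)=T_L(\mu_1)$. Under prior $b\in\{0,1\}$, draw one row per domain independently from $\mu_b$.

The words have the same law under both priors (Lemma 3). By the law of large numbers, $\tau(\mu)\to\tau(\mu_b)$ in mean under prior $b$. By the triangle inequality, the two Bayes risks sum to at least $|\tau(\mu_0)-\tau(\mu_1)|-o(1)$.

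Knowledge of the domains cannot increase the minimax risk, so both risks converge to $\psi(0)/2$. ∎

## C Analysis of the estimation of $A$

Let $\delta=\|T_L(\widehat\mu)-T_L(\mu)\|$. By Step 3, $\delta\le2\|\widehat T-T_L(\mu)\|$. For $j\le L$, padding with all-ones vectors gives

$$\Big|\int\prod_{l=1}^j\langle g_l,x\rangle\,d(\widehat\mu-\mu)(x)\Big|\le\delta\prod_{l=1}^j\|g_l\|_\infty. \tag{6}$$

### Proof of Theorem 4(a)

The bound is trivial for $L=1$. Let $L\ge2$ and $m=\lfloor L/2\rfloor\ge L/3$.

By Markov's inequality, $\delta\le2\cdot7^{-L}$ except with probability at most $7^L\Lambda(\sqrt{p/n}+\beta_r)$. The exceptional event accounts for the second term of the bound. We work on its complement.

**Comparing the convex hulls.** Fix $g\in[-1,1]^p$ and let $h=\max_k\langle g,A_{k\cdot}\rangle$. Suppose that $\max_k\langle g,\widehat A_{k\cdot}\rangle=h+\epsilon$, where $0<\epsilon\le2$.

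On $\Delta_p$, the function $y(x)=\langle g,x\rangle+1-h$ is a linear form with coefficients bounded by $3$. It takes values in $[-1,1]$ on the support of $\mu$. It equals $1+\epsilon$ at an atom of $\widehat\mu$ of mass at least $\alpha$.

The coefficients $c_j$ of $\mathsf C_{2m}$ satisfy

$$\sum_j|c_j|3^j=|\mathsf C_{2m}(3\mathrm i)|\le(3+\sqrt{10})^{2m}\le7^L.$$

Since $\mathsf C_m^2=(1+\mathsf C_{2m})/2$, inequality (6) yields

$$\alpha\,\mathsf C_m(1+\epsilon)^2\le\int\mathsf C_m(y)^2\,d\widehat\mu\le1+\tfrac12\,7^L\delta\le2.$$

We have $\mathsf C_m(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^m$, and $\log(1+t)\ge t/2$ on $[0,2]$. Hence $m\sqrt{2\epsilon}\le\log(8/\alpha)$, and

$$\epsilon\le\epsilon_0:=\frac{9\log^2(8/\alpha)}{2L^2}.$$

The same argument applies with $\mu$ and $\widehat\mu$ exchanged. The support functions of the two convex hulls therefore differ by at most $\epsilon_0$ on $[-1,1]^p$. By duality, the hulls are within Hausdorff distance $\epsilon_0$ in $\ell_1$.

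**Matching the vertices.** There are stochastic $K\times K$ matrices $R,S$ such that all rows of $\widehat A-RA$ and of $A-S\widehat A$ have $\ell_1$ norm at most $\epsilon_0$. The rows of $(I-SR)A$ then have norm at most $2\epsilon_0$.

Row $k$ of $I-SR$ has $\ell_1$ norm $2(1-(SR)_{kk})$. Assumption 4 thus gives $(SR)_{kk}\ge1-\epsilon_0/\kappa$. So some index $\pi(k)$ has $R_{\pi(k)k}\ge1-\epsilon_0/\kappa$, and

$$\|\widehat A_{\pi(k)\cdot}-A_{k\cdot}\|_1\le\epsilon_0+2\epsilon_0/\kappa\le3\epsilon_0/\kappa,$$

where we used $\kappa\le1$. If $\epsilon_0/\kappa<1/2$, then $\pi$ is a permutation. Otherwise $\mathcal L(\widehat A,A)\le2\le4\epsilon_0/\kappa$. In both cases the loss is at most $4\epsilon_0/\kappa$. ∎

### Proof of Theorem 4(b)

For $\epsilon\in(0,1/2]$ and $t\in[-1,1+\epsilon]$, put

$$x(t)=\frac{1+t}{2+\epsilon}\,\mathbf e_1+\frac{1+\epsilon-t}{2+\epsilon}\,\mathbf e_2. \tag{7}$$

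Then $x(-1)=\mathbf e_2$ and $x(1+\epsilon)=\mathbf e_1$. Let $A^1$ have rows $\mathbf e_1,\dots,\mathbf e_K$, and obtain $A^0$ by replacing the first row with $x(1)$. We have

$$\mathcal L(A^0,A^1)=\frac{2\epsilon}{2+\epsilon}\in\Big[\frac{4\epsilon}5,\frac25\Big].$$

In particular, both matrices satisfy Assumption 4 with $\kappa=1/2$.

Let $m=N\bar r$ and $\epsilon=\frac12\min\{1,\log^2(1/(4\alpha))/m^2\}$. Take $q,\nu,\nu'$ from Lemma 1(ii), so that $q\ge4\alpha$, and transport $\nu,\nu'$ by $x(\cdot)$. With $\sigma$ uniform on the rows of $A^0$, set

$$\mu_0=\tfrac12\sigma+\tfrac12\nu,\qquad\mu_1=\tfrac12\sigma+\tfrac12\big(q\,\delta_{\mathbf e_1}+(1-q)\nu'\big).$$

The entries of $x(t)^{\otimes m}$ are polynomials of degree at most $m$, so $T_m(\mu_0)=T_m(\mu_1)$. Each $\mu_b$ is supported on the convex hull of the rows of $A^b$, and gives each row mass at least $2\alpha$.

Fix a connected partition with sizes in $[r,\bar r]$, and draw one row per domain from $\mu_b$. By Lemma 3, the words have the same law for $b=0$ and $b=1$. Assumption 3 fails with probability at most $2K\bar r/(\alpha n)\le1/4$. Lemma 2 gives a risk of at least $\epsilon/10$. ∎

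### Proof of Corollary 1

We have $\beta_r\le rD_n/n$. If $D_n=o(n)$, apply Theorem 4(a) with $r\to\infty$ sufficiently slowly.

Otherwise, $D_n\ge n/r$ along a subsequence, for some fixed $r$. The class then contains all parameters satisfying Assumptions 1, 3 and 4. Theorem 4(b) applies with $\bar r=(N+1)r$. ∎

### Proof of Theorem 5

(a) Fix an atom $a$ of $\mu$. Let $b$ range over the $K-1$ other atoms of $\mu$ and the $K$ atoms of $\widehat\mu$, and define

$$f(x)=\prod_b\langle\operatorname{sign}(a-b),x-b\rangle.$$

On $\Delta_p$, this is a product of $2K-1\le L$ linear forms with coefficients bounded by $2$. It vanishes at every $b$. By (6),

$$\alpha\prod_b\|a-b\|_1\le2^{2K-1}\delta.$$

The other atoms of $\mu$ are at distance at least $\eta$ from $a$. All atoms of $\widehat\mu$ except the nearest are at distance at least $\eta/2$. The nearest is therefore within

$$\gamma=\frac{2^{3K-2}\delta}{\alpha\eta^{2K-2}}.$$

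If $\gamma<\eta/2$, matching each $a$ to its nearest atom is a bijection. Otherwise the loss is at most $2\le4\gamma/\eta$. Since $\eta\le2$, the loss is at most $4\gamma/\eta$ in both cases. Now use $\mathbb E\delta\le2\Lambda\sqrt{p/n}$.

(b) Apply Lemma 1(i) with $m=2K-2$ to equally spaced points on the segment from $\mathbf e_1$ to $\mathbf e_2$. This gives two $K$-atomic measures with disjoint supports and equal moments up to order $2K-2$. Their masses and separations depend only on $K$. Lemmas 2 and 3 complete the proof. ∎

## D Analysis of graphs with larger degree

Both constructions use $m$ documents called *switches*, and several paths of $m$ documents called *rails*. The $i$th switch is joined to the $i$th document of every rail. The rows of $M$ are constant along each rail. A switch that takes the value of a rail belongs to that rail's domain.

### Proof of Theorem 6(a)

Take $N+2$ rails, with $M_{i1}=j/(N+1)$ on rail $j\in\{0,\dots,N+1\}$. Then $n=(N+3)m$ and $d_{\max}=N+2$.

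Define two priors by letting the switches choose rails independently, according to the even or the odd measure of Lemma 1(i) of order $N$. Every domain has at least $m$ documents.

The law of a switch's $N$ words depends only on the first $N$ moments of this measure. So the two priors induce the same law of the corpus. By the law of large numbers, $\frac1n\sum_iM_{i1}^{N+1}$ converges to two different constants under the two priors. The claim follows as in the lower bound of Theorem 3.

**The cubic lattice.** Take the box $\{-1,\dots,3m-2\}^3$. Read coordinates and their indices modulo $3$. The switches are the points congruent to $(0,0,0)$. For $j\in\{1,2,3\}$ and $\sigma=\pm1$, let

$$R_{j,\sigma}=\{x:x_j\equiv\sigma,\ x_{j+2}\equiv0\}.$$

These six sets are disjoint. Each is a union of lines of $n^{1/3}$ points parallel to axis $j+1$, and every switch has one neighbor in each set.

Every remaining point has all three coordinates nonzero modulo $3$. It is adjacent to a line of $R_{1,1}\cup R_{1,-1}$, and we attach it to that line. Give the six sets the values $0,1/5,\dots,1$, and repeat the argument above with $N=4$. ∎

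### Proof of Theorem 6(b)

There is an absolute constant $h>0$ such that, for all large even $m$, some 3-regular graph on $m$ vertices has at least $h|S|$ edges leaving every set $S$ with $|S|\le m/2$ (Bollobás, 1988). Join the switches by such a graph.

Apply Lemma 1(ii) of order $N$, with $\epsilon$ so small that $(1+3/h)(1-q)\le1/4$. Use the map (7) and the matrices $A^0,A^1$ defined after it, with $K=2$. Add $N+1$ rails with values $x(\cos(j\pi/N))$, for $0\le j\le N$. Then $n=(N+2)m$ and $d_{\max}=N+4$.

**Prior 0.** The switches take independent values from $\nu$. The topic matrix is $A^0$, and the two extreme rails consist of anchor documents. Assumptions 1, 3 and 4 hold.

**Prior 1.** The topic matrix is $A^1$. To *process* a switch, declare it open with probability $q$ and give it the value $\mathbf e_1$. Otherwise declare it closed and draw its value from $\nu'$.

Process a uniformly chosen switch. Then keep processing unprocessed switches adjacent to open ones, until none remain. Give all other switches independent values from $\nu$.

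**The corpus has the same law.** Generate the words of each switch when its value is assigned. By Lemma 1(ii), their conditional law given the past is always the same law $P$, whether or not the switch is processed. The choice of the next switch is determined by the past.

For arbitrary functions $f_u$, the product

$$\prod_{u\text{ assigned}}f_u(\text{words of }u)\prod_{u\text{ unassigned}}\int f_u\,dP$$

is therefore a martingale. Comparing its initial and final expectations shows that the switch documents are independent with law $P$, as under prior 0.

**The new domain is large.** The switches with value $\mathbf e_1$ are distributed as the open cluster of a uniform vertex under site percolation with parameter $q$.

Suppose that this percolation has $Z$ closed vertices. Every edge leaving an open cluster ends at a closed vertex. So the open clusters of size at most $m/2$ contain at most $3Z/h$ vertices in total. The starting vertex therefore lies in an open cluster of more than $m/2$ vertices with probability at least

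$$1-(1+3/h)(1-q)\ge3/4.$$

On this event, Assumptions 1, 3 and 4 hold with $r=\alpha n=m/2$. Lemma 2 gives a risk of at least $\epsilon/10$. ∎

## E Auxiliary lemmas

**Lemma 1 (Matching moments of order $m$).** *Let $m\ge1$.*

*(i) Let $s_0,\dots,s_{m+1}$ be distinct, equally spaced reals. Put mass $2^{-m}\binom{m+1}{j}$ at $s_j$, either for all even $j$ or for all odd $j$. The two resulting probability measures have equal moments up to order $m$, and different moments of order $m+1$.*

*(ii) For $\epsilon>0$, there are $q\in[e^{-m\sqrt{2\epsilon}},1)$ and probability measures $\nu,\nu'$ on $\{\cos(j\pi/m):0\le j\le m\}$ such that $\nu$ and $q\delta_{1+\epsilon}+(1-q)\nu'$ have equal moments up to order $m$.*

*Proof.* (i) The difference of the two measures is a nonzero multiple of a finite difference of order $m+1$.

(ii) Let $t_j=\cos(j\pi/m)$. Lagrange interpolation gives $f(1+\epsilon)=\sum_j\lambda_jf(t_j)$ for $\deg f\le m$, where $\lambda_j$ has sign $(-1)^j$. Taking $f=1$ and $f=\mathsf C_m$ shows that

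$$\frac1q:=\sum_{j\text{ even}}\lambda_j=\frac{1+\mathsf C_m(1+\epsilon)}2\in\big(1,e^{m\sqrt{2\epsilon}}\,\big].$$

Here we used $\mathsf C_m(\cosh u)=\cosh(mu)$ and $\cosh u\ge1+u^2/2$. Set

$$\nu=q\sum_{j\text{ even}}\lambda_j\delta_{t_j},\qquad(1-q)\nu'=q\sum_{j\text{ odd}}|\lambda_j|\delta_{t_j}.\qquad∎$$

**Lemma 2 (Two priors).** *Suppose that two priors, with topic matrices $A^0$ and $A^1$, induce the same law of the data. Suppose that each gives probability at least $3/4$ to a parameter class. Then every estimator has maximal risk at least $\mathcal L(A^0,A^1)/8$ over that class.*

*Proof.* By the triangle inequality, for some $b$ the event $\mathcal L(\widehat A,A^b)\ge\mathcal L(A^0,A^1)/2$ has probability at least $1/2$. Under prior $b$, its intersection with the class has probability at least $1/4$. ∎

**Lemma 3 (Independent domains).** *Fix a partition into sets of size at most $\bar r$, and draw one row per set independently from $\mu_b$. The law of the words depends only on $T_{N\bar r}(\mu_b)$. If $\mu_b(\{x\})\ge2\alpha$, then the probability that fewer than $\alpha n$ documents have row $x$ is at most $2\bar r/(\alpha n)$.*

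*Proof.* The sets are independent. The words in a set of size $j$ have law $T_{Nj}(\mu_b)$, which is a marginal of $T_{N\bar r}(\mu_b)$. The fraction of documents with row $x$ has mean $a=\mu_b(\{x\})$ and variance at most $a\bar r/n$. Apply Chebyshev's inequality. ∎

**Lemma 4 (Connected partitions).** *A connected graph with $n\ge\max\{r,3\}$ vertices has a partition into connected sets with sizes in $[r,d_{\max}r]$.*

*Proof.* Root a spanning tree at a leaf, so that each vertex has at most $d_{\max}-1$ children. While at least $r$ vertices remain, remove a minimal descendant subtree with at least $r$ vertices. It has at most $1+(d_{\max}-1)(r-1)$ vertices. Merge any final remainder with the last subtree removed. ∎

## References

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.

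Arora, S., Ge, R., Koehler, F., Ma, T. and Moitra, A. (2016). Provable algorithms for inference in topic models. *ICML*.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9.

Chen, Z., Soifer, I., Hilton, H., Keren, L. and Jojic, V. (2020). Modeling multiplexed images with Spatial-LDA reveals novel tissue microenvironments. *Journal of Computational Biology* 27.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing* 26.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Holtz, O. and Ron, A. (2011). Zonotopal algebra. *Advances in Mathematics* 227.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

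Jung, Y. J. and Donnat, C. (2024). Graph topic modeling for documents with spatial or covariate dependencies. arXiv:2412.14477.

Ke, Z. T. and Wang, J. (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

Klopp, O., Panov, M., Sigalla, S. and Tsybakov, A. (2021). Assigning topics to documents by successive projections. arXiv:2107.03684.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Annals of Statistics* 27.

Postnikov, A. and Shapiro, B. (2004). Trees, parking functions, syzygies, and deformations of monomial ideals. *Transactions of the American Mathematical Society* 356.

Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

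Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
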